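\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bip}{\mathit{bipartite}}
\newcommand{\cmax}{C_{\max}}
\newcommand{\opt}{C_{\max}^{*}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\la}{\mathsf{a}}
\newcommand{\lb}{\mathsf{b}}

\title{Scheduling on uniform machines with bipartite incompatibility graphs: a time--ratio trade-off that is tight under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study makespan minimization on uniform machines when the jobs are the vertices of a bipartite graph and adjacent jobs may not share a machine. For $n$ jobs with positive integer lengths summing to $W$, Pikies and Furma\'nczyk gave a $\sqrt{W}$-approximate algorithm. They also excluded the ratio $O(n^{1/2-\epsilon})$, unless $\mathsf{P}=\mathsf{NP}$.

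We give a deterministic algorithm which, for any integer $r\ge1$ and any number of machines, finds an $r$-approximate schedule in time $2^{O(W/r^2)}L^{O(1)}$, where $L$ is the length of the input. For every fixed $\epsilon>0$ this gives the ratio $\max\{1,\epsilon\sqrt{W/\log L}\}$ in polynomial time. In particular, the ratio is $O(\sqrt{n/\log n})$ for unit jobs and $O(\sqrt{W/\log\log W})$ for arbitrary jobs.

Under the Exponential Time Hypothesis (ETH) both orders of growth are the best possible, already for three machines. Under the same hypothesis, the exponent $n/r^2$ for unit jobs is optimal up to a constant factor, for every nondecreasing, efficiently computable integer ratio $r=o(\sqrt{n/\log n})$.
\end{abstract}

\section{Introduction}
Suppose that we run a computing center whose servers were bought over many years, so that their speeds differ widely. Two competing companies send us tasks. Some task of one company may be able to learn a secret from some task of the other, and such a pair must be kept on different servers. Tasks of the same company never endanger each other. We could hand the two best servers to the two companies, but then the second server might finish long after the first one. We want to know how close to the shortest safe schedule we can get in a given amount of computing time.

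Formally, we are given a set $J$ of $n$ jobs, machines $M_1,\ldots,M_m$ with rational speeds $s_1\ge\cdots\ge s_m>0$, and a bipartite graph $G=(J,E)$ with parts $V_1,V_2$. We assume that $m\ge2$, as the case of one machine is trivial. A job $v$ has a positive integer length $p_v$, and it takes time $p_v/s_i$ on $M_i$. We use the following terms.
\begin{itemize}
\item An \emph{assignment} is any map from jobs to machines. The \emph{load} of a machine is the total length of its jobs.
\item A \emph{schedule} is an assignment in which the jobs of each machine are independent in $G$. Its makespan $\cmax$ is the largest ratio of load to speed, and $\opt$ is the least makespan of a schedule.
\item For $X\subseteq J$, the \emph{weight} of $X$ is $p(X)=\sum_{v\in X}p_v$. We write $X_{>a}=\{v\in X: p_v>a\}$ and $W=p(J)$.
\item $L$ is the length of the input, with numbers written in binary. Thus $L\ge n$ and $L\ge\log W$. Logarithms are to base $2$.
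\end{itemize}
In the three-field notation the problem is $Q|G=\bip|\cmax$, with $Qm$ in place of $Q$ when $m$ is fixed. In the example, servers are machines, tasks are jobs, and dangerous pairs are edges. For a vertex set $X$ we write $N(X)$ for the set of its neighbors outside $X$, and $N[X]=X\cup N(X)$.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:aux} collects the tools. In Section~\ref{sec:uniform} we first prove lower bounds (Theorem~\ref{thm:hard}). Then we give an $r$-approximate algorithm running in time $2^{O(W/r^2)}L^{O(1)}$ (Theorem~\ref{thm:main}), which is our main result. Section~\ref{sec:open} lists open problems, and two technical proofs are in the appendix.

As a consequence, the ratio $\sqrt W$ of Pikies and Furma\'nczyk \cite{PF} is improved by an unbounded factor, and under ETH the order of growth of the best polynomial-time ratio is determined. The bounds for polynomial-time algorithms are compared below. The negative results hold for every fixed $m\ge3$ and $\epsilon>0$.
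\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
 & unit jobs & arbitrary jobs\\\hline
achieved in \cite{PF} & $\sqrt n$ & $\sqrt W$\\
excluded in \cite{PF}, if $\mathsf P\ne\mathsf{NP}$ & $O(n^{1/2-\epsilon})$ & $O(W^{1/2-\epsilon})$\\\hline
achieved here & $O(\sqrt{n/\log n})$ & $O(\sqrt{W/\log\log W})$\\
excluded here, under ETH & $o(\sqrt{n/\log n})$ & $o(\sqrt{W/\log\log W})$\\
excluded here, if $\mathsf P\ne\mathsf{NP}$ & & $O(\sqrt W/(\log W)^{\epsilon})$
\end{tabular}
\end{center}

\section{Related Work}\label{sec:related}
Without incompatibilities the problem has a PTAS \cite{HS}. The model with an incompatibility graph was studied for identical machines by Bodlaender, Jansen and Woeginger \cite{BJW}. For bipartite graphs and at least three machines they showed that the ratio $2$ is achievable, and optimal unless $\mathsf P=\mathsf{NP}$. On uniform machines there are results for unit jobs and bipartite graphs of small degree \cite{FK,PK}, for complete multipartite graphs \cite{PTK}, and for block graphs \cite{FPST}.

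The closest work is that of Pikies and Furma\'nczyk \cite{PF}. As far as we know, their bounds quoted above are the best ones for general bipartite graphs. Their algorithm chooses between a schedule on the two fastest machines and a schedule built around a heavy independent set. The first two cases of our algorithm correspond to these two options. Our reduction is a variant of theirs, which in turn follows Jansen \cite{Jansen}: blocks of geometrically decreasing sizes pin down the roles of three machines. We add little to it besides the choice of parameters. The main contribution of this paper is the matching algorithm. Trade-offs between time and ratio for other hard problems can be found in \cite{BLP}.

We also use methods developed for cut problems. Finding a small independent separator is fixed-parameter tractable \cite{MOR,LPSSZ}. We need a weighted and colored form of this problem, solved in single-exponential time (Lemma~\ref{lem:rep}). We prove it in full, but do not claim the method as new. It uses important separators \cite{Marx,CLL} and dynamic programming over unbreakable sets \cite{CLPPS}, which are found by carving along minimum cuts as in \cite{lean,ALLLS}. Similar tools have recently given single-exponential algorithms for edge-cut problems such as Minimum Bisection \cite{AKW,Kumabe}; see also \cite{ALLS}. The idea of controlling the weights of the sides of a cut by guessing the sides of a few vertices is due to Feige and Mahdian \cite{FM}. They use random samples for vertex cuts in general graphs, and give deterministic versions for edge cuts and for bounded degrees. Our Lemma~\ref{lem:clusters} is an adaptive, deterministic substitute for such a sample. Lemma~\ref{lem:lp} uses the classical threshold rounding for vertex cover \cite{Hochbaum}.

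\section{Some auxiliary observations}\label{sec:aux}
As in \cite{PF}, an \emph{inequitable $2$-coloring} of a bipartite graph is a proper $2$-coloring whose lighter class has the least possible weight. It is obtained by taking the lighter side of every component.

\begin{lemma}\label{lem:exact}
An optimal schedule of a set $X\subseteq J$ on given machines can be found, if one exists, in time $3^{|X|}L^{O(1)}$.
\end{lemma}
\begin{proof}
Use the usual dynamic program over subsets. For each $i$ and $Y\subseteq X$, find the best schedule of $Y$ on the first $i$ machines by trying every independent subset of $Y$ on the $i$-th one.
\end{proof}

\begin{definition}
For a time $T>0$, the \emph{capacity} of $M_i$ is $c_i=\lfloor s_iT\rfloor$. We put $c_i=0$ for $i>m$. An assignment has \emph{stretch} $\lambda$ if the load of each $M_i$ is at most $\lambda c_i$.
\end{definition}
A schedule of stretch $\lambda$ has makespan at most $\lambda T$. Since loads are integers, a schedule of makespan at most $T$ has stretch $1$.

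The next lemma lets us ignore conflicts from the point where two consecutive capacities are close.

\begin{lemma}\label{lem:pool}
Let $c_h\le\beta c_{h+1}$, where $\beta\ge1$. An assignment of some jobs to $M_h,\ldots,M_m$ of stretch $\lambda$ can be turned in polynomial time into a schedule on these machines of stretch $(\beta+2)\lambda$.
\end{lemma}
\begin{proof}
If $c_h=0$, there are no jobs to consider. Otherwise $c_{h+1}>0$, so $M_{h+1}$ exists. Reserve $M_h,M_{h+2},\ldots$ for $V_1$ and $M_{h+1},M_{h+3},\ldots$ for $V_2$. A job lying on a machine $M_i$ reserved for the other part moves to $M_{i-1}$ if $i>h$, and to $M_{h+1}$ if $i=h$. Each $M_i$ receives at most $\lambda c_{i+1}\le\lambda c_i$ from its successor. In addition, $M_{h+1}$ receives at most $\lambda c_h\le\beta\lambda c_{h+1}$.
\end{proof}

\begin{lemma}\label{lem:greedy}
Let $a_h\ge\cdots\ge a_m\ge a_{m+1}=0$ and $\gamma>0$. Suppose that $X\subseteq J$ satisfies
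\[
p(X_{>a_i})\le\gamma(a_h+\cdots+a_{i-1})\qquad\text{for } h\le i\le m+1.
\]
Then $X$ can be assigned to $M_h,\ldots,M_m$ in polynomial time so that each $M_i$ has load at most $(\gamma+1)a_i$.
\end{lemma}
\begin{proof}
For $i=h,\ldots,m$, keep giving $M_i$ the longest remaining job while its load is below $\gamma a_i$ and jobs remain. Suppose that a job longer than $a_i$ remains after $M_h,\ldots,M_{i-1}$ have been served. Then all placed jobs are longer than $a_i$, and they weigh at least $\gamma(a_h+\cdots+a_{i-1})$. Together with the remaining job they violate the assumption. So $M_i$ gets only jobs of length at most $a_i$, which bounds its load. Taking $i=m+1$ shows that no job is left.
\end{proof}

When the slow machines do little work, we view their jobs as a separator of $G$.

\begin{definition}
Let $H$ be a graph with positive integer vertex weights $p_v$. A \emph{labeling} of $H$ is a map $f:V(H)\to\{\la,\lb\}\cup\{0,1,2,\ldots\}$ such that no edge joins the letters $\la$ and $\lb$, and no edge joins two equal \emph{positive} integers. Let $S_f$ be the set of vertices labeled with integers. The \emph{profile} $\pi(f)$ is the multiset of pairs $(p_v,f(v))$ for $v\in S_f$. The \emph{size} of $f$ is $\|f\|=\sum_{v\in S_f}(p_v+f(v))$.
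\end{definition}
Note that $|S_f|\le\|f\|$, and that $f$ is constant on each component of $H-S_f$. Inclusion of profiles always means inclusion of multisets.

\begin{lemma}\label{lem:rep}
Given $H$, an integer $k\ge1$ and $Z\subseteq V(H)$ with $|Z|\le2k$, one can compute a family $\mathcal R(H,Z)$ of $2^{O(k)}$ labelings of size at most $k$ with the following property. For every labeling $f$ of size at most $k$, some $f'\in\mathcal R(H,Z)$ agrees with $f$ on $Z$ and has $\pi(f')\subseteq\pi(f)$. The running time is $2^{O(k)}$ times a polynomial in the input length.
\end{lemma}
The proof is in the appendix.

Finally, ETH asserts that for some $\delta>0$ no algorithm solves 3-SAT with $\nu$ variables in time $O(2^{\delta\nu})$. We use the following standard consequence.
\begin{theorem}[\cite{IPZ}; see also {\cite[Chapter 14]{book}}]\label{thm:eth}
Under ETH there is $\delta>0$ such that no algorithm decides $3$-colorability of a graph $F$ in time $O(2^{\delta(|V(F)|+|E(F)|)})$.
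\end{theorem}

\section{Uniform Machines}\label{sec:uniform}
\subsection{Inapproximability}
All our lower bounds come from one construction.

\begin{lemma}\label{lem:gadget}
Fix $m\ge3$. Let $F$ be a graph, let $N=|V(F)|+9|E(F)|+2$, and let $r\ge1$ and $W\ge20r^2N$ be integers. There is an instance of $Qm|G=\bip|\cmax$ of total length $W$ such that $\opt\le1$ if $F$ is $3$-colorable, and $\opt>r$ otherwise. It can be built
\begin{itemize}
\item with unit jobs, in time $W^{O(1)}$,
\item or with arbitrary jobs, in time $(N+\log W)^{O(1)}$.
\end{itemize}
\end{lemma}
\begin{proof}
We first pass to list coloring of a bipartite graph, in a standard way. Give every vertex of $F$ the list $\{1,2,3\}$. Replace every edge $uv$ by three paths, one for each color $i$. If $j,l$ are the other two colors, the path for $i$ is $u,x,y,z,v$, where $x,y,z$ are new vertices with lists $\{i,j\}$, $\{j,l\}$, $\{l,i\}$.

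If $u$ and $v$ both have color $i$, then $x$ gets $j$, $z$ gets $l$, and no color is left for $y$. If $u$ does not have color $i$, we can give $i$ to $x$, $j$ to $y$, and to $z$ a color from its list that differs from the color of $v$. The case where $v$ does not have color $i$ is symmetric. So the new graph, called the \emph{core}, has a list coloring exactly when $F$ is $3$-colorable. It has $N-2$ vertices, which become unit jobs. The vertices of $F$ and the vertices $y$ go to $V_1$, and the others to $V_2$.

A \emph{block} of weight $w$ is a set of $w$ unit jobs in the first variant, and one job of length $w$ in the second. For $i=1,2,3$ add blocks $A_i\subseteq V_1$ and $B_i\subseteq V_2$ of weight $w_i$, where
\[
w_1=7r^2N,\qquad w_2=2rN,\qquad w_3=1.
\]
Join $A_i$ completely to $B_j$ for $i\ne j$. If the list of a core vertex omits $i$, join the vertex to all of $B_i$ or all of $A_i$, whichever lies in the opposite part. The total length is now at most $19r^2N$. Bring it to $W$ with a block of isolated jobs. The speeds are
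\[
s_1=W,\qquad s_2=5rN,\qquad s_3=N,\qquad s_4=\cdots=s_m=\frac1{2r}.
\]

If the core has a list coloring, put color $i$ and $A_i\cup B_i$ on $M_i$, and put the isolated block on $M_1$. This schedule has makespan at most $1$.

Conversely, take a schedule of makespan at most $r$. It uses only $M_1,M_2,M_3$.
\begin{itemize}
\item The loads of $M_2$ and $M_3$ sum to at most $6r^2N<w_1$. So both $A_1$ and $B_1$ have a job on $M_1$, and $A_2,B_2,A_3,B_3$ avoid $M_1$.
\item The load of $M_3$ is at most $rN<w_2$. So both $A_2$ and $B_2$ have a job on $M_2$, and $A_3,B_3$ lie on $M_3$.
\end{itemize}
Thus every core vertex lies on a machine from its list, and $F$ is $3$-colorable.
\end{proof}
Multiplying all speeds by $2r$ makes them integers and preserves the gap.

\begin{theorem}\label{thm:hard}
Fix $m\ge3$. Under ETH the following hold.
\begin{enumerate}
\item[(a)] Let $r(n)=o(\sqrt{n/\log n})$ be a nondecreasing function with positive integer values, computable in time $n^{O(1)}$. Then $Qm|G=\bip,p_j=1|\cmax$ has no $r(n)$-approximate algorithm running in time $2^{o(n/r(n)^2)}L^{O(1)}$.
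\item[(b)] $Qm|G=\bip,p_j=1|\cmax$ has no polynomial-time algorithm with ratio $o(\sqrt{n/\log n})$.
\item[(c)] $Qm|G=\bip|\cmax$ has no polynomial-time algorithm with ratio $o(\sqrt{W/\log\log W})$.
\end{enumerate}
Assuming only $\mathsf P\ne\mathsf{NP}$, the problem in (c) has no polynomial-time algorithm with ratio $O(\sqrt W/(\log W)^\epsilon)$, for any $\epsilon>0$.
\end{theorem}
\begin{proof}
An $r$-approximate schedule for the instance of Lemma~\ref{lem:gadget} has makespan at most $r$ exactly when $F$ is $3$-colorable. Note that $N=\Theta(|V(F)|+|E(F)|)$. We may assume that $N$ is large.

(a) Let $t(n)=n/r(n)^2=\omega(\log n)$, and take the least $n$ with $t(n)\ge20N$. As $r$ is nondecreasing, $t(n)\le t(n-1)+1\le20N+1$. Also $n\ge20N$, so $\log n=o(t(n))=o(N)$. Finding $n$, building the unit instance with $W=n$ and $r=r(n)$, and running the algorithm take time $2^{o(N)}$. This contradicts Theorem~\ref{thm:eth}.

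In the remaining parts we choose $W$ and put $r=\lfloor\sqrt{W/(20N)}\rfloor$.

(b) Fix a rational $\eta>0$ and use unit jobs with $W=n=2^{\lceil\eta N\rceil}$. Then $r\ge\lfloor\sqrt{\eta n/(20\log n)}\rfloor$, which for large $N$ exceeds the ratio of the algorithm. So $3$-colorability is decided in time $O(2^{d\eta N})$, where $d$ does not depend on $\eta$. A small $\eta$ contradicts Theorem~\ref{thm:eth}.

(c) Use arbitrary jobs with $\log W=2^{\lceil\eta N\rceil}$. Then $r\ge\lfloor\sqrt{\eta W/(20\log\log W)}\rfloor$, and the total time is $(N+\log W)^{O(1)}$. We conclude as in (b).

For the last claim use arbitrary jobs with $\log W=N^{\lceil1/\epsilon\rceil}$. The reduction is polynomial, and the ratio is $O(\sqrt W/N)$, which is at most $r$ for large $N$.
\end{proof}

\subsection{A Matching Algorithm}
To see where the difficulty lies, consider three machines and $T=\opt$. A $2$-coloring gives the ratio $O(1+W/c_2)$. Placing a heaviest independent set on $M_1$ and $2$-coloring the rest gives $O(c_2/c_3)$. If both are much worse than $r$, then $M_3$ holds at most $t=W/r^2$ jobs. Guessing these jobs takes about $\binom nt$ attempts, so in polynomial time it gains only a constant factor over $\sqrt W$. We have to replace the guessing by a search that takes time $2^{O(t)}$. With more machines there is a second difficulty: many slow machines together may do far more work than $t$.

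The following lemma takes the place of the heaviest independent set.

\begin{lemma}\label{lem:lp}
There is a polynomial-time procedure which, given $T$, a set $S\subseteq J$ and a number $\theta$, either fails or partitions $J\setminus S$ into sets $I,K$ such that
\begin{enumerate}
\item[(i)] $I$ is independent and $p(I)\le2c_1$,
\item[(ii)] $K_{>\theta}$ is independent and $p(K_{>\theta})\le2c_2$,
\item[(iii)] $p(K_{>c_i})\le2(c_2+\cdots+c_{i-1})$ for $2\le i\le m+1$.
\end{enumerate}
It does not fail if some schedule of stretch $1$ puts all of $(J\setminus S)_{>\theta}$ on $M_1$ and $M_2$.
\end{lemma}
\begin{proof}
Let $X=J\setminus S$. Consider variables $x_v\in[0,1]$ for $v\in X$. For each edge $uv$ of $G[X]$ require $x_u+x_v\ge1$, with equality if $p_u,p_v>\theta$. Require also
\begin{gather*}
\sum_{v\in X}p_v(1-x_v)\le c_1,\qquad \sum_{v\in X_{>\theta}}p_vx_v\le c_2,\\
\sum_{v\in X_{>c_i}}p_vx_v\le c_2+\cdots+c_{i-1}\qquad(2\le i\le m+1).
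\end{gather*}
The procedure fails if this linear program is infeasible. A schedule as in the statement gives a solution: put $x_v=0$ for the jobs on $M_1$ and $x_v=1$ for the others. The last constraints hold because a job longer than $c_i$ cannot lie on $M_i,\ldots,M_m$.

Given a solution, let $K$ consist of the jobs of $V_1\cap X$ with $x_v\ge\frac12$ and the jobs of $V_2\cap X$ with $x_v>\frac12$. Let $I=X\setminus K$. An edge inside $I$ would have $x_u+x_v<1$, and an edge inside $K_{>\theta}$ would have $x_u+x_v>1$. Both are impossible. The bounds on weights follow from $x_v\ge\frac12$ on $K$ and $1-x_v\ge\frac12$ on $I$.
\end{proof}

Lemma~\ref{lem:rep} finds a separator that fits on the slow machines, but it says nothing about the load left for $M_2$. The next two lemmas control this load.

\begin{lemma}\label{lem:clusters}
Given a rational $t>0$, one can list in time $2^{3t}L^{O(1)}$ at most $2^{3t}$ sets $Z\subseteq J$, each with at most $3t$ elements, so that the following holds. For every $S\subseteq J$ with $|S|\le t$, there are a listed set $Z$ and a partition of $J\setminus Z$ into connected \emph{clusters} of weight less than $2W/t$, in which every cluster $C$ is
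\begin{itemize}
\item \emph{anchored}, that is, it has a neighbor in $Z\setminus S$,
\item or \emph{closed}, that is, $N(C)\subseteq Z\cap S$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\tau=W/t$. We describe a deterministic process that learns about $S$ only by asking whether a given job belongs to it. It starts with $Z=\emptyset$ and with the components of $G$ as clusters. All of them are closed.

While some cluster $C$ has $p(C)\ge2\tau$, take a spanning tree of $G[C]$. Choose a vertex $z$ whose removal splits the tree into pieces of weight at most $p(C)/2$ each, that is, a weighted centroid. Add $z$ to $Z$ and ask whether $z\in S$.
\begin{itemize}
\item If not, replace $C$ by the pieces. Each is anchored by $z$.
\item If so, remove $C$ and consider the components of $G[C]-z$. A component adjacent to some remaining cluster is merged into one such cluster. That cluster was not closed, so it was anchored, and it stays connected and anchored. Every other component becomes a new cluster. All its neighbors are in $Z$, so it is anchored or closed.
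\end{itemize}
The untouched clusters stay anchored or closed.

To count the questions, let $\Phi=\sum_C\max\{0,p(C)-\tau\}$. Initially $\Phi\le W=t\tau$. Consider a step on a cluster of weight $w\ge2\tau$, which contributed $w-\tau$ to $\Phi$.

After a negative answer the pieces contribute at most $w-2\tau$. Indeed, they contribute $0$ if none is heavier than $\tau$, at most $w/2-\tau\le w-2\tau$ if exactly one is, and at most $w-2\tau$ if two or more are. So $\Phi$ drops by at least $\tau$. After a positive answer the redistributed jobs add at most $w$, so $\Phi$ grows by at most $\tau$. There are at most $t$ positive answers and $\Phi\ge0$, so there are at most $2t$ negative ones.

Thus the process ends after at most $3t$ questions. Run it with every sequence of $\lfloor3t\rfloor$ answers, stop when it ends or the answers run out, and list the sets $Z$ obtained.
\end{proof}

For a labeling $f$ of $G$ let
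\[
Y_f=\{v\in V_1:f(v)=\lb\}\cup\{v\in V_2:f(v)=\la\}.
\]
The ends of an edge of $G-S_f$ carry the same letter and lie in different parts, so exactly one of them is in $Y_f$. Hence $Y_f$ is a class of a proper $2$-coloring of $G-S_f$.

\begin{lemma}\label{lem:family}
Given a rational $t>0$, one can compute in time $2^{O(t)}L^{O(1)}$ a family $\mathcal F$ of labelings of $G$, each of size at most $\lceil2t\rceil$, with the following property. For every labeling $f$ with $|S_f|\le t$ and $\|f\|\le2t$, there is $f'\in\mathcal F$ such that $\pi(f')\subseteq\pi(f)$ and the lighter class of an inequitable $2$-coloring of $G-S_{f'}$ weighs at most
\[
p(Y_f)+4|S_f|\,W/t.
\]
\end{lemma}
\begin{proof}
Let $k=\lceil2t\rceil$. Let $\mathcal F$ be the union of the families $\mathcal R(G,Z)$ of Lemma~\ref{lem:rep} over the sets $Z$ listed by Lemma~\ref{lem:clusters}. This is allowed, since $|Z|\le3t\le2k$.

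Given $f$, take the set $Z$ and the clusters that Lemma~\ref{lem:clusters} provides for $S=S_f$. Take $f'\in\mathcal R(G,Z)$ that agrees with $f$ on $Z$ and has $\pi(f')\subseteq\pi(f)$. Call a cluster \emph{clean} if it is disjoint from $S_f\cup S_{f'}$. As $|S_{f'}|\le|S_f|$, at most $2|S_f|$ clusters are not clean.

A clean anchored cluster is connected and has a neighbor $z\in Z$ for which $f(z)=f'(z)$ is a letter. So both labelings give this letter to the whole cluster.

Define $f''$ as $f$ on the clean closed clusters and as $f'$ elsewhere. All neighbors of a closed cluster lie in $Z\cap S_f=Z\cap S_{f'}$. Therefore $f''$ is a labeling, and $S_{f''}=S_{f'}$. It differs from $f$ only on clusters that are not clean. Hence $p(Y_{f''})\le p(Y_f)+2|S_f|\cdot2W/t$, and $Y_{f''}$ is a class of a proper $2$-coloring of $G-S_{f'}$.
\end{proof}

We can now state Algorithm~\ref{alg:main}. An attempt in which some step cannot be carried out is abandoned.

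\begin{algorithm}[ht]
\caption{An $r$-approximate algorithm for $Q|G=\bip|\cmax$}\label{alg:main}
\begin{algorithmic}[1]
\Require An instance with $m\ge2$ and an integer $r\ge1$.
\Ensure A schedule with $\cmax\le r\,\opt$.
\State If $r<80$, return an optimal schedule (Lemma~\ref{lem:exact}).
\State Let $\rho=\lfloor r/80\rfloor$ and $t=W/\rho^2$. Compute $\mathcal F$ (Lemma~\ref{lem:family}).
\ForAll{$T=2^j/s_i$ with $1\le i\le m$ and $0\le j\le\lceil\log W\rceil$}
 \State Compute the capacities and let $\kappa=c_2/\rho$.
 \State Let $h\ge3$ be the least index with $c_h\le2c_{h+1}$.
 \If{$W\le\rho c_2$}\Comment{Case 1}
  \State Record the schedule with $V_1$ on $M_1$ and $V_2$ on $M_2$.
 \ElsIf{$c_2\le4\rho c_3$}\Comment{Case 2}
  \State Find $I,K$ for $S=\emptyset$ and $\theta=W$ (Lemma~\ref{lem:lp}). Put $I$ on $M_1$.
  \State Assign $K$ to $M_2,\ldots,M_m$ (Lemma~\ref{lem:greedy}, $a_i=c_i$, $\gamma=2$).
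  \State Remove the conflicts on $M_2,\ldots,M_m$ (Lemma~\ref{lem:pool}). Record the schedule.
 \ElsIf{$c_3+\cdots+c_m\ge\kappa$}\Comment{Case 3}
  \State Let $g$ be the least index with $c_3+\cdots+c_g\ge\kappa$, and let $\theta=\rho c_g$.
  \ForAll{$S\subseteq J$ with $|S|\le t/\rho$}
   \State Schedule $S$ optimally on $M_3,\ldots,M_m$ (Lemma~\ref{lem:exact}).
   \State Find $I,K$ for $S$ and $\theta$ (Lemma~\ref{lem:lp}). Put $I$ on $M_1$ and $K_{>\theta}$ on $M_2$.
   \State Add $K\setminus K_{>\theta}$ to $M_h,\ldots,M_m$ (Lemma~\ref{lem:greedy}, $a_i=\rho c_i$, $\gamma=8$).
   \State Remove the conflicts on $M_h,\ldots,M_m$ (Lemma~\ref{lem:pool}). Record the schedule.
  \EndFor
 \Else\Comment{Case 4}
  \ForAll{$f'\in\mathcal F$}
   \State Schedule $S_{f'}$ optimally on $M_3,\ldots,M_m$ (Lemma~\ref{lem:exact}).
   \State Find an inequitable $2$-coloring of $G-S_{f'}$.
   \State Put its lighter class on $M_2$ and the other on $M_1$. Record the schedule.
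  \EndFor
 \EndIf
\EndFor
\State \Return the shortest recorded schedule.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every integer $r\ge1$, Algorithm~\ref{alg:main} is $r$-approximate for $Q|G=\bip|\cmax$. It runs in time $2^{O(W/r^2)}L^{O(1)}$, where the hidden constants are absolute.
\end{theorem}
\begin{proof}
The running time is checked in the appendix. For the ratio, let $r\ge80$ and fix an optimal schedule $\OPT$. We have $\opt=\ell/s_i$ for some $i$ and some integer $1\le\ell\le W$. So one of the tried values satisfies $\opt\le T\le2\opt$. For this $T$ the schedule $\OPT$ has stretch $1$. It suffices to show that a schedule of makespan at most $40\rho T$ is recorded, because $40\rho T\le80\rho\,\opt\le r\,\opt$.

\begin{itemize}
\item \emph{Case 1.} Both loads are at most $W\le\rho c_2\le\rho c_1$, so the stretch is $\rho$.

\item \emph{Case 2.} No job is longer than $\theta$, so Lemma~\ref{lem:lp} succeeds. By (i), $I$ is independent and weighs at most $2c_1$. By (iii), Lemma~\ref{lem:greedy} assigns $K$ with stretch $3$. Lemma~\ref{lem:pool} with $\beta=4\rho$ gives a schedule of stretch $3(4\rho+2)\le18\rho$.
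\end{itemize}

In the other two cases $4\rho c_3<c_2<W/\rho$. Hence
\begin{equation}\label{eq:kappa}
0<\kappa<t\qquad\text{and}\qquad c_3<\kappa/4.
\end{equation}
The index $h$ exists and is at most $m+1$. By its minimality,
\begin{equation}\label{eq:decay}
c_i\le2^{3-i}c_3\quad\text{for }3\le i<h,\qquad\text{so}\qquad c_3+\cdots+c_{h-1}<\kappa/2.
\end{equation}

\begin{itemize}
\item \emph{Case 3.} By the minimality of $g$, the integer $c_g$ is positive, so $\theta\ge\rho$. By \eqref{eq:decay}, $g\ge h$ and $c_h+\cdots+c_g>\kappa/2$.

Let $S$ be the set of jobs longer than $\theta$ that $\OPT$ puts on $M_3,\ldots,M_m$. They are longer than $c_g$, so they lie on $M_3,\ldots,M_{g-1}$. Thus $p(S)<\kappa<t$ and $|S|\le t/\rho$, so the algorithm tries this set. The optimal schedule of $S$ has makespan at most $T$, hence stretch $1$. Lemma~\ref{lem:lp} succeeds, and $M_1,M_2$ get independent sets of weights at most $2c_1,2c_2$.

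We check that Lemma~\ref{lem:greedy} applies to $X=K\setminus K_{>\theta}$. For $h\le i\le g$ we have $a_i\ge\theta$, so $X_{>a_i}$ is empty. For $g<i\le m+1$ put $\Sigma=c_h+\cdots+c_{i-1}>\kappa/2$. By (iii) and \eqref{eq:decay},
\[
p(X_{>a_i})\le p(K_{>c_i})\le2\bigl(\rho\kappa+\kappa/2+\Sigma\bigr)\le2(2\rho+2)\Sigma\le8\rho\Sigma,
\]
as required. So $X$ is assigned with stretch $9\rho$. Together with the jobs of $S$, the assignment on $M_h,\ldots,M_m$ has stretch $10\rho$. Lemma~\ref{lem:pool} with $\beta=2$ turns it into a schedule of stretch $40\rho$. The machines $M_3,\ldots,M_{h-1}$ keep their jobs from $S$ and receive nothing else.

\item \emph{Case 4.} Here $c_3+\cdots+c_m<\kappa$. Define $f$ according to the machine that a job has in $\OPT$:
\begin{center}
\begin{tabular}{c|cccc}
 & $M_1$ & $M_2$ & $M_i$, $3\le i<h$ & $M_i$, $i\ge h$\\\hline
job in $V_1$ & $\la$ & $\lb$ & $i-2$ & $0$\\
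job in $V_2$ & $\lb$ & $\la$ & $i-2$ & $0$
\end{tabular}
\end{center}
An edge joining $\la$ to $\lb$, or joining equal positive integers, would have both ends on one machine. So $f$ is a labeling. The set $Y_f$ consists of the jobs on $M_2$, hence $p(Y_f)\le c_2$. Moreover, $|S_f|\le p(S_f)<\kappa<t$. Since $M_i$ holds at most $c_i$ jobs, \eqref{eq:kappa} and \eqref{eq:decay} give
\[
\|f\|\le\kappa+\sum_{i\ge3}(i-2)2^{3-i}c_3=\kappa+4c_3<2t.
\]
Consider the attempt made for the labeling $f'$ given by Lemma~\ref{lem:family}. The load of $M_2$ is at most $c_2+4\kappa\rho^2\le5\rho c_2$. The load of $M_1$ is at most $W\le c_1+c_2+\kappa\le3c_1$.

As $\pi(f')\subseteq\pi(f)$, there is an injection from $S_{f'}$ to $S_f$ that preserves lengths and labels. Assign each job of $S_{f'}$ to the machine of its image in $\OPT$. This assignment has stretch $1$. Jobs sharing a machine $M_i$ with $3\le i<h$ have the same positive label in $f'$, so they are not adjacent. Lemma~\ref{lem:pool} with $\beta=2$ removes the conflicts on $M_h,\ldots,M_m$. Therefore $S_{f'}$ has a schedule of makespan at most $4T$ on $M_3,\ldots,M_m$, and the algorithm finds one at least as short. The recorded schedule has makespan at most $5\rho T$.\qedhere
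\end{itemize}
\end{proof}

\begin{corollary}\label{cor:poly}
For every fixed $\epsilon>0$, the problem $Q|G=\bip|\cmax$ has a polynomial-time algorithm with ratio $\max\{1,\epsilon\sqrt{W/\log L}\}$. This ratio is $O(\sqrt{W/\log\log W})$, and for unit jobs it is $O(\sqrt{n/\log n})$.
\end{corollary}
\begin{proof}
We may assume that $\epsilon$ is rational. Let $x=\epsilon\sqrt{W/\lceil\log L\rceil}$ and $r=\max\{1,\lfloor x\rfloor\}\ge x/2$. Then $W/r^2\le4\lceil\log L\rceil/\epsilon^2$, so the time in Theorem~\ref{thm:main} is polynomial. The last claims follow from $L\ge\log W$ and $L\ge n$.
\end{proof}

By Theorem~\ref{thm:hard}, under ETH neither of these two $O(\cdot)$ bounds can be replaced by $o(\cdot)$. So the constant in front of them can be made as small as we like, but it cannot tend to zero.

\section{Open Problems}\label{sec:open}
We made no attempt to optimize the constant in the exponent of Theorem~\ref{thm:main}. It is large, and the algorithm of Corollary~\ref{cor:poly} is much slower than that of \cite{PF}. It would be interesting to find the right constant, at least for three machines and unit jobs. Our hard instances with unit jobs contain large complete bipartite subgraphs, so one may also ask how the trade-off changes when such subgraphs are forbidden. Finally, our bounds are worst-case over all speeds. They do not answer the question raised in \cite{PF} about the best ratio for a prescribed sequence of speeds.

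\section*{Appendix}
\subsection*{Proof of Lemma~\ref{lem:rep}}
Let $U$ be a nonempty set of vertices of a graph and let $\omega\notin U$ be a vertex. A \emph{$U$--$\omega$ separator} is a vertex set $F$, disjoint from $U\cup\{\omega\}$, that meets every path from $U$ to $\omega$. Let $R(F)$ be the set of vertices reachable from $U$ after deleting $F$. The theorem on important separators can be stated as follows.

\begin{theorem}[\cite{Marx,CLL}; see also {\cite[Chapter 8]{book}}]\label{thm:imp}
Given a graph, $U$, $\omega$ and an integer $\ell$, one can list at most $4^\ell$ $U$--$\omega$ separators of size at most $\ell$ with the following property. For every $U$--$\omega$ separator $F$ of size at most $\ell$, some listed $F^*$ has $R(F)\subseteq R(F^*)$. The running time is $4^\ell$ times a polynomial.
\end{theorem}

Below, \emph{efficiently} means in time $2^{O(k)}$ times a polynomial in the input length.

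We start with two counts. First, labelings of size at most $k$ have only $2^{O(k)}$ profiles. Indeed, write a pair $(p,i)$ as the word $xy^{p-1}z^i$ and concatenate these words. The result has length at most $k$ and determines the profile. Second, such labelings have only $2^{O(k)}$ restrictions to a given set of $O(k)$ vertices. For each vertex we choose $\la$, $\lb$ or ``integer''. Then we choose at most $k$ nonnegative integers with sum at most $k$, in at most $\binom{2k}{k}$ ways.

If $Z=V(H)$, we list all labelings of size at most $k$. Otherwise let $Z^+$ be $Z$ together with one more vertex, and put $q=2k+1$. Call a set $X\subseteq V(H)$ \emph{rooted} if $|N(X)|\le k$ and every component of $H[X]$ meets $Z$.

\paragraph{Step 1: traces of rooted sets.}
\emph{For every $B\subseteq V(H)$ we can efficiently compute a family $\mathcal Q(B)$ of subsets of $B$, each with at most $q$ elements, which for every rooted $X$ contains a subset of $N[X]\cap B$ with exactly $\min\{q,|N[X]\cap B|\}$ elements.}

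Order $B$ arbitrarily and put $\emptyset$ in $\mathcal Q(B)$. For every prefix $B'$ of $B$ and every nonempty $U\subseteq Z$ do the following. Add to $H$ a vertex $\omega$ and, for each $v\in B'$, a new vertex $v'$ adjacent to $v$ and $\omega$. Apply Theorem~\ref{thm:imp} with $\ell=k+q$. For each listed $F^*$, the set
\[
\{v\in B': v\in F^*\text{ or }v'\in F^*\}
\]
has at most $k+q$ elements. Put all its subsets with at most $q$ elements in $\mathcal Q(B)$.

Let $X\ne\emptyset$ be rooted; its neighborhoods are taken in $H$. Choose the prefix $B'$ so that $Q=N[X]\cap B'$ has the required number of elements, and let $U=X\cap Z$. Then $F=N(X)\cup\{v':v\in X\cap B'\}$ is a $U$--$\omega$ separator of size at most $k+q$, and $R(F)=X$. Take a listed $F^*$ with $X\subseteq R(F^*)$. Each $v\in Q$ lies in $N[X]$, so it belongs to $F^*$ or to $R(F^*)$. In the latter case $v'\in F^*$, since otherwise $\omega$ would be reachable. Hence $Q\in\mathcal Q(B)$.

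\paragraph{Step 2: a well-connected set.}
\emph{We can efficiently compute a set $B\supseteq Z^+$ such that}
\begin{enumerate}
\item[(B1)] \emph{$|N(D)|\le2k$ for every component $D$ of $H-B$,}
\item[(B2)] \emph{any two $q$-element members of $\mathcal Q(B)$ are joined by $k+1$ vertex-disjoint paths, where one-vertex paths are allowed.}
\end{enumerate}

Start with $B=V(H)$, which satisfies (B1). Test (B2) by maximum flows, and suppose that it fails for $Q,Q'$. By Menger's theorem we find sets $A\supseteq Q$ and $A'\supseteq Q'$ covering $V(H)$, with no edge between $A\setminus A'$ and $A'\setminus A$, such that $F=A\cap A'$ has at most $k$ vertices. Moreover, there are $|F|$ disjoint $Q$--$Q'$ paths, each containing exactly one vertex of $F$. As $|Z^+|\le2k+1$, we may assume by symmetry that $|Z^+\setminus A'|\le k$. Put
\[
\widetilde B=(B\cap A')\cup F\cup Z^+.
\]
The sets $B$ and $\widetilde B$ coincide outside $A$. Inside $A$ we have $\widetilde B\cap A=F\cup(Z^+\setminus A')$, so $|\widetilde B\cap A|\le2k<q\le|B\cap A|$. Thus $|\widetilde B|<|B|$.

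We check (B1) for a component $\widetilde D$ of $H-\widetilde B$. It avoids $F$, so there are two cases.
\begin{itemize}
\item If $\widetilde D\subseteq A\setminus A'$, then $N(\widetilde D)\subseteq\widetilde B\cap A$, which has at most $2k$ elements.
\item If $\widetilde D\subseteq A'\setminus A$, then $\widetilde D$ avoids $B$ and lies in a component $D$ of $H-B$. A neighbor of $\widetilde D$ belongs to $N[D]\cap A'$ and to $\widetilde B\subseteq B\cup F$. Hence
\[
N(\widetilde D)\subseteq(N(D)\cap A')\cup(F\cap D).
\]
From each vertex of $F\cap D$ follow its path back towards $Q\subseteq B$. This part of the path runs in $A\setminus A'$ and has to leave $D$, so it meets $N(D)\setminus A'$. The paths are disjoint, so $|F\cap D|\le|N(D)\setminus A'|$. Therefore $|N(\widetilde D)|\le|N(D)|\le2k$.
\end{itemize}
Replace $B$ by $\widetilde B$, recompute $\mathcal Q(B)$, and repeat. After at most $|V(H)|$ rounds (B2) holds.

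\paragraph{Step 3: few labelings of $B$ suffice.}
Let $\mathcal T$ consist of the labelings of $H[B]$ of size at most $k$ which, for some $Q\in\mathcal Q(B)$, give one and the same letter to all of $B\setminus(Z\cup Q)$. Since $|Z\cup Q|\le4k+1$, we can list $\mathcal T$ efficiently. \emph{For every labeling $f$ of $H$ of size at most $k$ there is a labeling $f_1$ that agrees with $f$ on $Z$, has $\pi(f_1)\subseteq\pi(f)$, and has $f_1|_B\in\mathcal T$.}

To see this, let $X_\la$ be the union of the components of $H-S_f$ that contain a vertex of $Z$ labeled $\la$. Define $X_\lb$ in the same way. Both sets are rooted, and every path from $N[X_\la]$ to $N[X_\lb]$ meets $S_f$. If both $N[X_\la]$ and $N[X_\lb]$ had at least $q$ vertices in $B$, Step 1 would give two $q$-element members of $\mathcal Q(B)$ violating (B2). So we may assume by symmetry that $|N[X_\la]\cap B|<q$. Then $N[X_\la]\cap B\in\mathcal Q(B)$ by Step 1.

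Let $f_1$ equal $f$ on $N[X_\la]\cup Z$ and equal $\lb$ elsewhere. The vertices labeled $\la$ by $f_1$ are exactly those of $X_\la$, and the vertices of $N(X_\la)$ keep their integer labels. No new integer label appears. So $f_1$ is a labeling with the required properties.

\paragraph{Step 4: recursion.}
Let $D_1,\ldots,D_d$ be the components of $H-B$. By (B1) we may recursively compute $\mathcal R_j=\mathcal R(H[N[D_j]],N(D_j))$, with the same $k$. Put $H_j=H[B\cup D_1\cup\cdots\cup D_j]$.

For each $\varphi\in\mathcal T$ we build families $\mathcal L_j$ of labelings of $H_j$ that extend $\varphi$. Let $\mathcal L_0=\{\varphi\}$. To get $\mathcal L_j$, combine each member of $\mathcal L_{j-1}$ with each member of $\mathcal R_j$ that agrees with $\varphi$ on $N(D_j)$. Each combination is a labeling, because every edge of $H_j$ lies in $H_{j-1}$ or in $H[N[D_j]]$. Discard the labelings of size above $k$, and keep one labeling for each profile. Finally, take the union of the families $\mathcal L_d$ over all $\varphi$, and keep one labeling for each pair of a profile and a restriction to $Z$. This is $\mathcal R(H,Z)$, and it has $2^{O(k)}$ members.

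For correctness, take $f$ and $f_1$ as in Step 3, and let $\varphi=f_1|_B$. By induction on the recursion, some member of $\mathcal R_j$ agrees with $f_1$ on $N(D_j)$ and has its profile contained in that of $f_1|_{N[D_j]}$. Removing the common contribution of $N(D_j)$ gives the same inclusion for the restrictions to $D_j$. By induction on $j$, the family $\mathcal L_j$ therefore has a member whose profile is contained in that of $f_1|_{V(H_j)}$. For $j=d$ this member agrees with $f$ on $Z$ and has its profile contained in $\pi(f)$. The final pruning keeps a labeling with these two properties.

The sets $D_j=N[D_j]\setminus N(D_j)$ are nonempty, disjoint subsets of $V(H)\setminus Z^+$. By induction, the total number of calls is at most $|V(H)\setminus Z|$. The work within each call is efficient, so the whole computation is efficient.\qed

\subsection*{Proof of the time bound in Theorem~\ref{thm:main}}
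If $r<80$, the time is $3^nL^{O(1)}$, and $n\le W\le6400\,W/r^2$. Otherwise $\rho\ge r/160$, so $t=O(W/r^2)$. There are $L^{O(1)}$ values of $T$, and the following bounds hold for each of them.
\begin{itemize}
\item Cases 1 and 2 take polynomial time.
\item In Case 3 put $d=t/\rho=W/\rho^3$. Since $n\le W$, the number of sets $S$ is
\[
\sum_{i\le d}\binom ni\le\rho^{3d}\,(1+\rho^{-3})^n\le(e\rho^3)^d.
\]
Each takes time $3^dL^{O(1)}$. The total is $(3e\rho^3)^{t/\rho}L^{O(1)}=2^{O(t)}L^{O(1)}$, because $(3e\rho^3)^{1/\rho}$ is bounded for $\rho\ge1$.
\item By Lemma~\ref{lem:family}, the family $\mathcal F$ used in Case 4 is computed in time $2^{O(t)}L^{O(1)}$. Each member has $|S_{f'}|\le\lceil2t\rceil$, so it is handled in time $2^{O(t)}L^{O(1)}$ as well.
\end{itemize}
Hence the algorithm runs in time $2^{O(W/r^2)}L^{O(1)}$.\qed

\end{document}
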